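# The Degrees of Freedom of Instrumented Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumented principal component analysis (IPCA) maps $L$ instruments into $K$ factor loadings through a matrix with $K(L-K)$ free parameters. We ask how many residual degrees of freedom this matrix is certain to use when errors are Gaussian. The parameter count is a valid floor if the second moments of the instruments are constant over time. If they are free to vary, the floor is of order $L$ for every $K$. It lies between $(L-K)/2-1$ and $L/2$, and is never below $(L-4)/10$. The lower bounds hold at every factor strength and come from the Borsuk–Ulam theorem. The upper bound rests on a failure of the order condition: $L$ observations, beyond those spent on the factors, can locally identify all $K(L-K)$ parameters. A test of the number of factors based on the parameter count can have size close to one. We give a critical value that is valid in finite samples.

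**Keywords:** IPCA, Degrees of Freedom, Rank Tests, Second-Order Identification, Gaussian Width

# 1 Introduction

Counting parameters is how empirical work turns a fit into a test. In a linear regression, each estimated coefficient lowers the expected sum of squared residuals by one error variance. Adjusted $R^2$'s, variance estimates, and $F$-tests all rely on this. Principal component analysis is nonlinear, but its parameters absorb at least as much noise as their number suggests. Specification tests based on the count are therefore conservative, however weak the factors are.

Kelly, Pruitt, and Su (2020, henceforth KPS) make factor models more parsimonious by tying the loadings to observable instruments. Their IPCA model is

$$x_{i,t}=c_{i,t}\Gamma f_t+e_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T, \tag{1}$$

where $c_{i,t}$ is a $1\times L$ vector of instruments, $f_t$ is a $K\times1$ vector of latent factors, and $\Gamma$ is $L\times K$. Both $\Gamma$ and $\{f_t\}$ are estimated by least squares. After removing $K^2$ rotations, KPS count $K(L-K)$ degrees of freedom in $\Gamma$. They also note that the estimator is a singular value decomposition when the cross-sectional second moment of the instruments is constant over time. Their Assumption F imposes this constancy in population, as a convenience for stating asymptotic variances.

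We ask what is left of the count when the second moment varies. Define $d$ by writing the expected minimized sum of squares as $\sigma^2(NT-KT-d)$. Let $d^*(K,L)$ be the infimum of $d$ over all panels, instruments, and true parameters. This is the number of degrees of freedom that can always be credited to $\Gamma$.

**Degrees of Freedom** Our main result is

$$\max\left\{\frac{L-K-2}{2},\ \frac{K-2}{8}\right\}\ \le\ d^*(K,L)\ \le\ \frac L2. \tag{2}$$

Thus $d^*$ is of order $L$ for every $K$. With few factors and many instruments, the case for which IPCA is designed, it is asymptotic to $L/2$. The guarantee is half a degree of freedom per *instrument*, and adding factors does not raise it. With 4 factors and 93 instruments the count is 356, while $d^*$ is between 43.5 and 46.5.

The closest earlier results concern rank tests and weak instruments. Up to a term free of $\Gamma$, the IPCA objective is a Cragg and Donald (1997) distance whose covariance matrix has one diagonal block per period. Proportional blocks give a Kronecker product, and then the count is known to be conservative (Schott, 1984; Guggenberger et al., 2012). Guggenberger et al. (2024) and Hoekstra and Windmeijer (2026) treat covariances that approach Kronecker form. Lee (2015) gives an example of over-rejection without that form. Andrews and Mikusheva (2016) bound such distances using curvature, which is unbounded over the class of IPCA models. We know of no earlier version of either side of (2).[1]

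[1] For the truncated singular value decomposition, Mukherjee et al. (2015) and Mazumder and Weng (2020) study degrees of freedom defined through the covariance between data and fit. We use the residual definition, which is the one relevant to specification tests. The two agree for linear regressions.

**Identification** The factor $K$ disappears from (2) because IPCA can violate the order condition. Each period spends $K$ observations on its factors. For $2\le K\le L-2$, we show that the smallest number of further observations that can locally identify $\Gamma$ is exactly $L$. Identification is then of second order, as in Sargan (1983), and Dovonon and Renault (2013) show that this can make overidentification tests over-reject. What is new here is how far the phenomenon goes in IPCA.

**Stable Instruments** The designs behind the upper bound are extremely ill-conditioned, and some ill-conditioning is necessary. If the second moments vary by at most a factor $\kappa$, then $\Gamma$ uses at least a fraction $4\kappa/(1+\kappa)^2$ of the count. It uses the full count once the panel is long enough. Our results therefore do not conflict with the asymptotic theory of KPS, which holds the data generating process fixed.

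**Outline** Section 2 sets up the problem, and Section 3 treats stable instruments. Section 4 gives the identification result, on which Section 5 builds to establish (2). Section 6 draws the consequences for testing. Section 7 evaluates the bounds at the dimensions of the two applications in KPS, and Section 8 concludes. Proofs are in Appendix B.

# 2 The Data Generating Process

## 2.1 Assumptions

Let $x_t$ and $C_t$ stack $x_{i,t}$ and $c_{i,t}$ over individuals. A zero superscript marks true values. We condition on the instruments and the true factors. Throughout, $1\le K<L$, and

$$m:=L-K,\qquad p:=Km.$$

**Assumption A** (Design)**.** *Each $C_t$ has rank $L$, $\Gamma^0$ has rank $K$, and $T\ge K$.*

**Assumption B** (Errors)**.** *The $e_{i,t}$ are independent* Normal$(0,\sigma^2)$.

The factors $f_t^0$ are unrestricted. They may be strong, weak, or zero.

## 2.2 Degrees of Freedom

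Let $\mathrm{SSR}(\Gamma):=\sum_t\min_f\|x_t-C_t\Gamma f\|^2$, which is $2NT$ times the target function of KPS. It is a continuous function of the column space of $\Gamma$, so it has a minimizer $\widehat\Gamma$ among matrices of rank $K$. Define

$$D:=\frac{\mathrm{SSR}(\Gamma^0)-\mathrm{SSR}(\widehat\Gamma)}{\sigma^2},\qquad d:=\mathbb E D.$$

Neither depends on a normalization. Since $\mathbb E\,\mathrm{SSR}(\Gamma^0)=\sigma^2(N-K)T$, this $d$ is the one in the introduction. The floor $d^*(K,L)$ is its infimum over all models satisfying Assumptions A–B.

## 2.3 A Canonical Form

Set $\sigma=1$, and change the basis of the instruments so that $\Gamma^0=[\mathbb I_K;0]$. Factor the design and rotate the data as

$$C_t=Q_t\begin{bmatrix}A_t&A_tB_t\\0&R_t\end{bmatrix},\qquad Q_t^\top x_t=\begin{bmatrix}A_tg_t\\z_t\end{bmatrix}. \tag{3}$$

Here $Q_t$ has orthonormal columns, while $A_t$ ($K\times K$) and $R_t$ ($m\times m$) are invertible. The matrix $B_t$ holds the coefficients from regressing the last $m$ instruments on the true loadings. The vector $g_t$ is the factor estimate at $\Gamma^0$, and $g_t\sim\text{Normal}(f_t^0,(A_t^\top A_t)^{-1})$. The $g_t$ are independent, so almost surely they are nonzero and span $\mathbb R^K$. The stacked vector $z=(z_t)_t$ is standard normal in $\mathbb R^{Tm}$ and independent of $g=(g_t)_t$.

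Let $\mathrm{SSR}_L$ be the sum of squared residuals from regressing each $x_t$ on all of $C_t$. If $U$ is the column space of $\Gamma$, then $\mathrm{SSR}(\Gamma)-\mathrm{SSR}_L$ equals

$$J(U):=\sum_t\ \min_{[a;b]\in U}\left\{\|A_t(g_t-a-B_tb)\|^2+\|z_t-R_tb\|^2\right\}. \tag{4}$$

At the true column space this is $\|z\|^2$. Writing $\widehat J:=\min_UJ(U)$, we have

$$0\le D=\|z\|^2-\widehat J\le\|z\|^2.$$

Suppose $\Gamma=[\mathbb I_K;Z]$ and every $\mathbb I_K+B_tZ$ is invertible. Making the first term in (4) vanish gives

$$D\ge2z^\top y(Z)-\|y(Z)\|^2,\qquad y_t(Z):=R_tZ(\mathbb I_K+B_tZ)^{-1}g_t. \tag{5}$$

Given $g$, the right side is the gain from a nonlinear regression of pure noise on $y(Z)$. If $B_t=B$ for all $t$, the regression is linear in $Z(\mathbb I_K+BZ)^{-1}$ and has $p$ coefficients. Any shortfall must therefore come from time variation in $B_t$.

# 3 Degrees of Freedom with Stable Instruments

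Call the instruments *$\kappa$-stable* if there are a positive definite matrix $\Omega$ and scalars $\omega_t>0$ such that

$$\omega_t\Omega\preceq C_t^\top C_t\preceq\kappa\,\omega_t\Omega\qquad\text{for all }t.$$

An admissible $\kappa$ can be computed from the instruments alone. Let $\delta:=(\kappa-1)/(\kappa+1)$.

**Theorem 1** (Degrees of Freedom — Stable Instruments)**.** *Under Assumptions A–B, with $\kappa$-stable instruments:*

(1.a) *There are independent $X_1\sim\chi^2_{(T-K)m}$ and $X_2\sim\chi^2_p$ with $\|z\|^2=X_1+X_2$ and $D\ge(1-\delta^2)X_2$. In particular, $d\ge4\kappa p/(1+\kappa)^2$.*

(1.b) *If $T\ge p+\tfrac14\kappa(\kappa-1)^2(p+2)$, then $d\ge p$.*

At $\kappa=1$, part (1.a) is the classical Kronecker bound. Part (1.b) weighs two effects of tilting the loading space away from the truth. Variation in $B_t$ makes the tilt costly, by an amount of order $p$. But the tilt also lets the factors fit some additional noise in every period, a gain of order $T-p$. In a long panel the gain dominates.

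# 4 Identification from $L$ Observations

The functions in (5) have the following property, which drives the upper bound in (2).

**Lemma 1** (A Positive Sum)**.** *There are nonzero $u_j\in\mathbb R^m$, $v_j\in\mathbb R^K$, and $K\times m$ matrices $H_j$, $j=1,\dots,L$, together with constants $c,\rho>0$, such that for all $m\times K$ matrices with $\|Z\|\le\rho$ the functions*

$$w_j(Z):=u_j^\top Z(\mathbb I_K+H_jZ)^{-1}v_j$$

*are well defined and satisfy $|w_j(Z)|\le1$ and*

$$\sum_{j=1}^Lw_j(Z)\ge c\|Z\|^2. \tag{6}$$

The proof reads $Z$ as a polynomial in two variables. Its restriction to the diagonal has degree at most $L-2$, so its values at $L$ diagonal points obey a linear relation. That relation cancels the first-order terms in (6). A duality argument then shows that the second-order terms can be made positive definite.[2]

For the rest of this section we drop Assumptions A–B. Consider a noiseless, possibly unbalanced panel $x_t=C_t\Gamma^0f_t^0$, where $C_t$ has $N_t$ rows and $C_t\Gamma^0$ has rank $K$. The number of observations left after the factors are fitted is $n:=\sum_t(N_t-K)$. Say that $\Gamma^0$ is *locally identified* if every nearby $\Gamma$ that fits the data exactly is a rotation of $\Gamma^0$.

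**Theorem 2** (The Order Condition for IPCA)**.** *Let $2\le K\le L-2$. Some panel with $n=L$ locally identifies $\Gamma^0$. No panel with $n<L$ does.*

At regular points, local identification requires $n\ge K(L-K)$ (Rothenberg, 1971). The same count governs generic matrix completion (Pimentel-Alarcón et al., 2016). Theorem 2 says exactly how far it can fail elsewhere. With $K=10$ and $L=20$, twenty equations can determine one hundred unknowns.

[2] Certifying an isolated solution by a combination of equations with zero gradient and definite Hessian is the idea of prestress stability in rigidity theory (Connelly and Whiteley, 1996).

# 5 Degrees of Freedom with Unrestricted Instruments

**Theorem 3** (Degrees of Freedom — Unrestricted Instruments)**.** *Let $1\le K<L$, and consider models satisfying Assumptions A–B.*

(3.a) *Every such model has*

$$d\ \ge\ \max\left\{\frac{L-K-2}{2},\ \frac{K-2}{8}\right\}\ \ge\ \frac{L-4}{10}.$$

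(3.b) *For every $N\ge L$ and $\epsilon>0$, there is a model with $d\le L/2+\epsilon$.*

(3.c) *For every $N\ge L$ and $\epsilon>0$, there is a model with only $T=L+K$ periods and $d\le L+\epsilon$.*

## 5.1 Why Half Is Always Used

Move $Z$ away from zero along a line of rank-one matrices. Each $y_t(Z)$ in (5) then moves along a straight line, at a speed that depends on $B_t$. Until a pole is reached, opposite moves of $Z$ give every $y_t$ opposite signs. Varying instruments can thus bend the model, but the two halves of the path always stay at least a right angle apart.

Two points of norm $r$ are $2r$ apart if they are opposite, and $\sqrt2\,r$ apart if they are at a right angle. The squared ratio of these distances is the $1/2$ in the theorem. The Borsuk–Ulam theorem turns this separation along each line into a bound for a whole sphere of directions.

## 5.2 Why No More Is Guaranteed

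Suppose some periods measure the $L$ functions $w_j(Z)$ very precisely. By (6), these measurements confine all $p$ coordinates of $Z$, so the other observations have nothing left to fit. At most $L$ noise terms are absorbed, which is (3.c).

For (3.b), we add many periods whose poles are densely spaced on the positive $w_j$ axis. They form a barrier that $w_j$ cannot cross. The fit can then move appreciably in only one direction for each $j$, and it absorbs the corresponding noise term only when that term is positive.

The factors in both constructions are arbitrarily strong, so weak factors are not the cause. The upper bounds also apply to any output of alternating least squares, since its residuals are at least as large as those of $\widehat\Gamma$.

# 6 Testing the Number of Factors

With $\sigma$ known, the likelihood ratio statistic for $K$ factors against the unrestricted alternative is $\widehat J=(\mathrm{SSR}(\widehat\Gamma)-\mathrm{SSR}_L)/\sigma^2$. Counting parameters suggests comparing it with $q_\alpha$, the $1-\alpha$ quantile of $\chi^2_{(T-K)m}$.

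**Corollary 1** (Size of the Specification Test)**.** *Under Assumptions A–B:*

(a) *With $\kappa$-stable instruments, the test that compares $\widehat J$ with the $1-\alpha$ quantile of $X_1+\delta^2X_2$ has size at most $\alpha$.*[3]

(b) *With $T=L+K$ and unrestricted instruments, the supremum of $Pr(\widehat J>q_\alpha)$ is at least $Pr(\chi^2_{Lm+p-L}>q_\alpha)$. This bound tends to one as $K\to\infty$ with $K\le L/2$.*

[3] If $\sigma$ is unknown and $N>L$, then $\mathrm{SSR}_L/\sigma^2$ is an independent $\chi^2_{(N-L)T}$ variable. Part (a) then gives a bound for the corresponding $F$-ratio.

# 7 Applications

Table 1 evaluates the bounds at the dimensions of the two applications in KPS. We use only the dimensions, and make no claim that those data are near the worst case.

Table 1: Parameter Counts and Guaranteed Degrees of Freedom

| | $K$ | $L$ | $T$ | Count $p$ | $d^*$ at least | $d^*$ at most | $d\ge p$ if |
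|---|---|---|---|---|---|---|---|
| Country growth | 1 | 18 | 55 | 17 | 7.5 | 9 | $\kappa\le2.7$ |
| Stock returns | 4 | 93 | 648 | 356 | 43.5 | 46.5 | $\kappa\le2.2$ |

*Notes:* The bounds on $d^*$ are from Theorem 3 and range over all panel lengths. The last column is from Theorem 1.b at the stated $T$.

With $K=4$, $L=93$, and $T=97$, Corollary 1(b) shows that a nominal 5% test can reject a correct model more than 64% of the time.

# 8 Conclusion

The parameter count of IPCA is a valid floor for its degrees of freedom when the instruments have constant second moments, or when the panel is long relative to their variation. Without such a restriction, the floor is of order $L$ rather than $K(L-K)$. We have determined it to within $K/2+1$, so it is asymptotic to $L/2$ whenever $K/L\to0$. When $K$ is proportional to $L$, we have determined its order but not its leading constant.

# Appendix

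## A Notation and Cited Results

$[A;B]$ denotes vertical stacking, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\xi^+:=\max\{\xi,0\}$. The Gaussian width of a bounded set $S$ is $\mathcal W(S):=\mathbb E\sup_{y\in S}z^\top y$, with $z$ standard normal. We use three known results.

**Wielandt's inequality** (Horn and Johnson, 2013, Section 7.4). If $W$ is positive definite with condition number at most $\kappa$, and $a^\top b=0$, then $(a^\top Wb)^2\le\delta^2(a^\top Wa)(b^\top Wb)$.

**Borsuk–Ulam theorem.** A continuous odd map from the sphere $S^{q-1}$ to $\mathbb R^{q-1}$ has a zero.

**Gordon's inequality** (Gordon, 1988). Let $S$ be a closed subset of the unit sphere in $\mathbb R^n$, and let $G$ be an $h\times n$ matrix of independent standard normals. Then $\mathbb E\min_{y\in S}\|Gy\|\ge\mathbb E\chi_h-\mathcal W(S)$. Here $\mathbb E\chi_h\ge\sqrt{h-1}$, because $\chi_h$ has variance at most one.

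## B Proofs

### B.1 Proof of Theorem 1

*Proof.* Choose an $\Omega$-orthonormal basis whose first $K$ vectors span the columns of $\Gamma^0$, so that $\Omega=\mathbb I_L$ in (3). Wielandt's inequality for $C_t^\top C_t$ and the vectors $[B_tb;0]$ and $[0;b]$ gives

$$\|A_tB_tb\|^2\le\beta^2\|R_tb\|^2,\qquad\beta^2:=\frac{\delta^2}{1-\delta^2}=\frac{(\kappa-1)^2}{4\kappa}. \tag{7}$$

Condition on $g$. The linear map $Z\mapsto(R_tZg_t)_t$ is injective. Let $\Pi$ be the orthogonal projection on its $p$-dimensional range, and let $\widehat Z$ be the preimage of $\Pi z$. Put $\widehat z:=z-\Pi z$, $X_1:=\|\widehat z\|^2$, and $X_2:=\|\Pi z\|^2$. These have the stated joint law.

(1.a) In (4), let $U$ be spanned by $[\mathbb I_K;(1-\delta^2)\widehat Z]$, and take $a=g_t$. By (7),

$$\widehat J\le(1-\delta^2)^2\beta^2X_2+\delta^4X_2+X_1=X_1+\delta^2X_2.$$

(1.b) Now let $U$ be spanned by $[\mathbb I_K;\widehat Z]$. Let $P_t$ be the orthogonal projection on $E_t:=Q_t^\top C_tU$. Subtracting from $Q_t^\top x_t$ the element of $E_t$ with $a=g_t$ shows that

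$$J(U)=\sum_t\left\|(\mathbb I_L-P_t)[k_t;\widehat z_t]\right\|^2,\qquad k_t:=-A_tB_t\widehat Zg_t.$$

Let $\vartheta_t$ and $\vartheta$ be the largest principal angles that $E_t$ and $U$, respectively, make with $\mathbb R^K\times\{0\}$. Each squared sine is the maximum over $U$ of the squared distance to $\mathbb R^K\times\{0\}$ divided by the squared norm. The metric is $C_t^\top C_t$ for $\vartheta_t$ and Euclidean for $\vartheta$. Hence

$$\kappa^{-1}\sin^2\vartheta\le\sin^2\vartheta_t\le\kappa\sin^2\vartheta.$$

With (7), this gives $\sum_t\|(\mathbb I_L-P_t)[k_t;0]\|^2\le\kappa\beta^2X_2\sin^2\vartheta$.

Some unit vector of $E_t$ has lower block $n_t\sin\vartheta_t$ with $\|n_t\|=1$. So $\|P_t[0;\widehat z_t]\|^2\ge(n_t^\top\widehat z_t)^2\sin^2\vartheta_t$. Given $g$ and $\widehat Z$, the vector $\widehat z$ is $\text{Normal}(0,\mathbb I-\Pi)$. The $n_t$, placed in their own blocks, are orthonormal in $\mathbb R^{Tm}$, so $\sum_t\mathbb E[(n_t^\top\widehat z_t)^2\mid g,\widehat Z]\ge T-p$. The cross terms between $k_t$ and $\widehat z_t$ have conditional mean zero. Therefore

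$$\mathbb E[J(U)\mid g,\widehat Z]\le Tm-p+\left(\kappa\beta^2X_2-\frac{T-p}{\kappa}\right)\sin^2\vartheta.$$

The direction of $\Pi z$ is independent of $X_2$. Given $g$ and this direction, $\sin^2\vartheta=\mu X_2/(1+\mu X_2)$ for some $\mu>0$. Let $X'\sim\chi^2_{p+2}$, the size-biased version of $X_2$. An increasing and a decreasing function of $X'$ are negatively correlated, so conditionally

$$\mathbb E[X_2\sin^2\vartheta]=p\,\mathbb E\frac{\mu X'}{1+\mu X'}\le p(p+2)\,\mathbb E\frac{\mu}{1+\mu X'}=(p+2)\,\mathbb E\sin^2\vartheta.$$

Thus $\mathbb E\widehat J\le Tm-p$ whenever $T-p\ge\kappa^2\beta^2(p+2)$, which is the stated condition. □

### B.2 Proof of Lemma 1

*Proof.* Let $u(X):=(1,X,\dots,X^{m-1})^\top$ and $v(Y):=(1,Y,\dots,Y^{K-1})^\top$. Identify $Z$ with the polynomial $P_Z(X,Y):=u(X)^\top Zv(Y)$, which has total degree at most $L-2$. Set

$$u_j:=(-1)^j\binom{L-1}{j-1}u(j),\qquad v_j:=v(j).$$

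Up to sign, $\sum_ju_j^\top Zv_j$ is the $(L-1)$th finite difference of $P_Z(X,X)$, so it is zero. Hence

$$\sum_jw_j(Z)=-\sum_j(Z^\top u_j)^\top H_j(Zv_j)+O(\|Z\|^3).$$

As the $H_j$ vary, the quadratic term ranges over a linear space $\mathcal Q$ of quadratic forms. It suffices to show that $\mathcal Q$ contains a positive definite form, and then to take $c$ and $\rho$ small.

Suppose it does not. Then some nonzero linear functional vanishes on $\mathcal Q$ and is nonnegative on positive definite forms. The positive semidefinite cone is self-dual, so this functional is $q\mapsto\sum_rq(Z_r)$ for finitely many nonzero matrices $Z_r$. Vanishing on $\mathcal Q$ means that $\sum_r(Z_r^\top u_j)(Z_rv_j)^\top=0$ for each $j$. Multiplying by $v(Y)^\top$ on the left and $u(X)$ on the right gives

$$\sum_rP_{Z_r}(j,Y)\,P_{Z_r}(X,j)=0\qquad\text{for all }X,Y\text{ and }j=1,\dots,L. \tag{8}$$

Let $k\ge0$ be the largest integer such that $(X-Y)^k$ divides every $P_{Z_r}$, and write $P_{Z_r}=(X-Y)^kF_r$. Cancel $(j-Y)^k(X-j)^k$ from (8), and then set $X=Y=j$. This yields $\sum_rF_r(j,j)^2=0$.

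So each $F_r(X,X)$ has $L$ roots and degree at most $L-2$, and must vanish identically. Then $X-Y$ divides every $F_r$, contradicting the choice of $k$. □

### B.3 Proof of Theorem 2

*Proof.* Take $\Gamma^0=[\mathbb I_K;0]$. Multiplying $x_t$ and $C_t$ on the left by an invertible matrix does not change the exact fits. We may therefore assume

$$C_t=\begin{bmatrix}\mathbb I_K&B_t\\0&R_t\end{bmatrix},\qquad x_t=[f_t^0;0],$$

where $R_t$ now has $N_t-K$ rows. Every $\Gamma$ near $\Gamma^0$ is a rotation of $[\mathbb I_K;Z]$ for a unique small $Z$. It fits exactly if and only if

$$r^\top Z(\mathbb I_K+B_tZ)^{-1}f_t^0=0\qquad\text{for every }t\text{ and every row }r^\top\text{ of }R_t. \tag{9}$$

These are $n$ equations.

For the first claim, take $L$ periods with $B_j=H_j$, $R_j=u_j^\top$, and $f_j^0=v_j$. Then (9) says that every $w_j(Z)$ is zero, and (6) forces $Z=0$.

For the second, let $n\le L-1$. Then $n<p$, because $p-(L-1)=(K-1)(m-1)>0$. The differentials of (9) at zero are the maps $Z\mapsto r^\top Zf_t^0$. If they are linearly independent, the implicit function theorem gives a manifold of solutions of dimension $p-n>0$.

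Otherwise they are spanned by at most $(m-1)+(K-1)$ of their number. Split these into groups of at most $m-1$ and at most $K-1$. Choose $u\ne0$ orthogonal to the vectors $r$ of the first group, and $v\ne0$ orthogonal to the vectors $f_t^0$ of the second. Then all $n$ differentials vanish at $uv^\top$. At $Z=\epsilon uv^\top$, the left side of (9) equals

$$\frac{\epsilon\,(r^\top u)(v^\top f_t^0)}{1+\epsilon\,v^\top B_tu}=0$$

for all small $\epsilon$. So zero is not an isolated solution. □

### B.4 Proof of Theorem 3.a

We start with a width bound in the spirit of the waist inequality of Gromov (2003).

**Lemma 2.** *Let $q\ge2$. If $\phi:S^{q-1}\to\mathbb R^n$ is continuous and $\|\phi(u)-\phi(-u)\|\ge\Delta>0$ for all $u$, then $\mathcal W(\phi(S^{q-1}))\ge\frac\Delta2\sqrt{q-2}$.*

*Proof.* Let $\psi(u):=\phi(u)-\phi(-u)$, and let $S$ be the image of the odd map $\psi/\|\psi\|$. By Borsuk–Ulam, the kernel of every $(q-1)\times n$ matrix meets $S$. Gordon's inequality then gives $\mathcal W(S)\ge\sqrt{q-2}$. Since $S$ is symmetric, $\sup_{y\in S}z^\top y\ge0$, and so

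$$\Delta\,\mathcal W(S)\le\mathbb E\sup_uz^\top\psi(u)\le2\,\mathcal W(\phi(S^{q-1})).\qquad\square$$

*Proof of Theorem 3.a.* Condition on $g$. Call $y=(\zeta_tR_tu)_t$ *attainable* if $u\in\mathbb R^m$ is a unit vector and, for some unit $v\in\mathbb R^K$ and some $\tau\in\mathbb R$, the scalars $\zeta_t$ satisfy

$$(\tau+v^\top B_tu)\,\zeta_t=v^\top g_t\qquad\text{for all }t. \tag{10}$$

In that case the $K$-dimensional space $\{[a;\zeta u]:v^\top a=\tau\zeta\}$ contains every $[g_t-\zeta_tB_tu;\ \zeta_tu]$. By (4), $D\ge2z^\top y-\|y\|^2$.

Let $\mathcal Y_r$ be the set of attainable vectors of norm at most $r$. It does not depend on $z$. If $\mathcal W(\mathcal Y_r)\ge\omega r$ for every $r>0$, then taking $r=\omega$ gives

$$\mathbb E[D\mid g]\ge\omega^2. \tag{11}$$

We use the following construction twice. Let $M_t$ be continuous, nowhere vanishing vector functions on $S^{q-1}$, and let $b_t\in\mathbb R^q$. As $\tau$ increases from $\max_t(-b_t^\top u)$ to infinity, the norm of $\big(M_t(u)/(\tau+b_t^\top u)\big)_t$ decreases strictly from infinity to zero. It therefore equals $r$ at a unique $\tau(u)$, which is continuous in $u$. Let $\phi(u)$ be the resulting vector. All of its denominators are positive.

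**The bound $(m-2)/2$.** Since $D\ge0$, we may assume $m\ge3$. Fix a unit $v$ with $v^\top g_t\ne0$ for all $t$. Apply the construction with $q=m$, $M_t(u)=(v^\top g_t)R_tu$, and $b_t=B_t^\top v$. Then $\phi(u)\in\mathcal Y_r$.

Each $M_t$ is odd and the denominators are positive, so $\phi(u)^\top\phi(-u)<0$. Lemma 2 applies with $\Delta=\sqrt2\,r$, and (11) holds with $\omega^2=(m-2)/2$.

**The bound $(K-2)/8$.** Assume $K\ge3$. Fix a unit $u$, and put $b_t:=B_tu$ and $\gamma_t:=\|R_tu\|g_t$. Identify $(\zeta_tR_tu)_t$ isometrically with the vector $y\in\mathbb R^T$ whose entries are $y_t=\zeta_t\|R_tu\|$. Condition (10) becomes

$$(\tau+b_t^\top v)\,y_t=\gamma_t^\top v\qquad\text{for all }t. \tag{12}$$

The numerators $\gamma_t^\top v$ can now vanish, so we add auxiliary coordinates. For $0<\epsilon\le1$, apply the construction on $S^{K-1}$ with $M_t(v)=(\gamma_t^\top v,\epsilon)$. Write $\phi_\epsilon(v)=(y(v),y^\circ(v))\in\mathbb R^T\times\mathbb R^T$, and let $h_t(v)>0$ be the denominators.

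The $\gamma_t$ span $\mathbb R^K$, so there is $\mu>0$ with $\max_t|\gamma_t^\top v|\ge\mu$ for all unit $v$. At a maximizing $t$, both $h_t(v)$ and $h_t(-v)$ are at least $\mu/r$. But $h_t(v)+h_t(-v)=\tau(v)+\tau(-v)$ does not depend on $t$. So for every $t$, one of $h_t(\pm v)$ is at least $\mu/r$, and $y_t^\circ(v)y_t^\circ(-v)\le\epsilon r^2/\mu$. Also $y_t(v)y_t(-v)\le0$. Hence

$$\|\phi_\epsilon(v)-\phi_\epsilon(-v)\|^2\ge2r^2(1-T\epsilon/\mu).$$

Along some sequence $\epsilon\to0$, the images of $\phi_\epsilon$ converge in Hausdorff distance to a compact subset $\mathcal K$ of the sphere of radius $r$. Width is continuous in this distance, so Lemma 2 gives $\mathcal W(\mathcal K)\ge r\sqrt{(K-2)/2}$.

The values $\tau(v)$ are bounded uniformly in $v$ and $\epsilon$. So for each $(y,y^\circ)\in\mathcal K$ there is a limit point $(v,\tau)$ at which $y$ satisfies (12) and $(\tau+b_t^\top v)y_t^\circ=0$ for all $t$. In particular, $y\in\mathcal Y_r$.

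Let $\bar y$ equal $y$ where $\tau+b_t^\top v\ne0$, and zero elsewhere. The vectors $\bar y\pm y^\circ$ also satisfy (12). They have norm at most $r$, because $\bar y$ and $y^\circ$ have disjoint supports. Thus $y^\circ\in\frac12(\mathcal Y_r-\mathcal Y_r)$. It follows that $\mathcal W(\mathcal K)\le2\,\mathcal W(\mathcal Y_r)$, and (11) holds with $\omega^2=(K-2)/8$.

Averaging the two bounds with weights $1/5$ and $4/5$ gives $(L-4)/10$. □

### B.5 A Family of Designs

Fix the objects of Lemma 1. For each $j$, choose an $(m-1)\times m$ matrix $V_j$ such that $[u_j^\top;V_j]$ is invertible. We build designs of the form (3), with any $Q_t$, from two kinds of periods. All have $A_t=\lambda\mathbb I_K$.

- There are $K$ *anchors* of strength $s>0$. They have $B_t=0$ and $R_t=s\mathbb I_m$, and their true factors are the $K$ coordinate vectors.
- There are finitely many *probes*. A probe of type $j$, with amplitude $\theta>0$ and pole $\pi>0$, has

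$$f_t^0=v_j,\qquad B_t=H_j-v_ju_j^\top/\pi,\qquad R_t=[(\theta/\pi)u_j^\top;\ \lambda^{-1}V_j].$$

Assumption A holds for every $\lambda>0$. We hold the errors fixed as $\lambda\to\infty$, so $z$ is fixed and $g_t\to f_t^0$.

Let $\Xi$ be the $m\times K$ matrix whose columns are the anchors' $z_t$. For a probe, let $\xi_t$ be the first entry of $z_t$, and let $y_t(Z):=\theta w_j(Z)/(\pi-w_j(Z))$. Call $Z$ *admissible* if $\|Z\|\le\rho$ and none of these denominators vanishes. For such $Z$, define

$$\Phi(Z):=\sum_{\text{probes}}\left(2\xi_ty_t(Z)-y_t(Z)^2\right)+2s\,\mathrm{tr}(\Xi^\top Z)-s^2\|Z\|^2.$$

**Lemma 3.** *If $2\|z\|<s\rho$, then $\limsup_{\lambda\to\infty}D\le\sup\{\Phi(Z):Z\text{ admissible}\}$.*

*Proof.* Take a sequence of $\lambda$ along which $D$ approaches its limit superior, and pass to subsequences as needed. Let $U_\lambda$ minimize (4), with minimizing vectors $[a_t;b_t]$. Since $J(U_\lambda)\le\|z\|^2$,

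$$a_t+B_tb_t\to f_t^0,\qquad\sum_t\|R_tb_t\|^2\le4\|z\|^2.$$

For the anchors, the matrix with columns $a_t$ tends to $\mathbb I_K$, and the matrix with columns $b_t$ has norm at most $2\|z\|/s<\rho$. So $U_\lambda$ is eventually spanned by some $[\mathbb I_K;Z_\lambda]$, and $Z_\lambda\to Z$ with $\|Z\|<\rho$.

For a probe, $\zeta_t:=u_j^\top b_t$ is bounded, $b_t=Z_\lambda a_t$, and

$$(\mathbb I_K+H_jZ_\lambda)a_t=(1+\zeta_t/\pi)v_j+o(1).$$

Since $\mathbb I_K+H_jZ$ is invertible, $a_t$ and $b_t$ are bounded. The limit $\zeta$ of $\zeta_t$ satisfies $\zeta=(1+\zeta/\pi)w_j(Z)$. This rules out $w_j(Z)=\pi$, so $Z$ is admissible. It also gives $R_tb_t\to[y_t(Z);0]$. Finally,

$$D\le\|z\|^2-\sum_t\|z_t-R_tb_t\|^2\to\Phi(Z).\qquad\square$$

### B.6 Proof of Theorem 3.b

*Proof.* Let $M$ be a large integer, $\ell:=\log M$, and $s:=M$. For each type $j$, use $M+1$ probes, indexed by $k=0,\dots,M$, with

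$$\pi_k:=M^{-3+3k/M},\qquad\theta_0:=M^{-0.1},\qquad\theta_k:=M^{-0.9}\quad(k\ge1).$$

Write $\xi_{jk}$ for their noise terms. The $O(\cdot)$ and $o(\cdot)$ terms below are deterministic and refer to $M\to\infty$.

Let $\mathcal E$ be the event that every entry of $z$ is at most $\ell$ in absolute value, and that $|\sum_{k=1}^{n}\xi_{jk}|\le\ell\sqrt M$ for all $j$ and all $n\le M$. Then $Pr(\mathcal E^c)=O(Me^{-\ell^2/2})$, so $\mathbb E[\|z\|^2\mathbf 1_{\mathcal E^c}]\to0$ by Cauchy–Schwarz. On $\mathcal E$ we have $\|z\|=O(\ell\sqrt M)$, so Lemma 3 applies for large $M$.

We now work on $\mathcal E$. The probes of type $j$ contribute $F_j(w_j(Z))$ to $\Phi$, where

$$F_j(w):=\sum_{k=0}^M\left(2\xi_{jk}y_k-y_k^2\right),\qquad y_k:=\frac{\theta_kw}{\pi_k-w}.$$

**Below the barrier: $w\le(1-M^{-0.2})\pi_0$.** The numbers $y_1,\dots,y_M$ have a common sign and nonincreasing absolute values, and $|y_1|\le M^{-0.7}$. Summation by parts gives $|\sum_{k\ge1}\xi_{jk}y_k|\le\ell M^{-0.2}$. Also $y_0\ge-\theta_0$, so the term $k=0$ is at most $(\xi_{j0}^+)^2+2\ell\theta_0$. Hence

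$$F_j(w)\le(\xi_{j0}^+)^2+o(1). \tag{13}$$

**Inside the barrier: $(1-M^{-0.2})\pi_0<w\le1$, with $w$ not a pole.** The numbers $\nu_k:=\log(\pi_k/w)$ are equally spaced with gap $h=3\ell/M$, and

$$|y_k|=\frac{\theta_k}{|e^{\nu_k}-1|}\le\theta_k\left(1+\frac1{|\nu_k|}\right).$$

Each term of $F_j$ is at most $\min\{\ell^2,2\ell|y_k|\}$. Use the first bound for $k=0$ and for the at most two indices with $|\nu_k|<h$. Over the remaining indices,

$$\sum_k|y_k|\le M^{-0.9}\left(M+\frac{2(1+\ell)}h\right)=O(M^{0.1}).$$

So the positive terms of $F_j$ total $O(\ell M^{0.1})$.

One term is much more negative than this. If $w<\pi_0$, then $|y_0|\ge M^{0.1}/2$. If $w>\pi_0$, then since $\pi_M=1$, some $k\ge1$ has $0<\nu_k\le h$, and $|y_k|\ge\theta_k/(2h)=M^{0.1}/(6\ell)$. In either case, for large $M$, that term is at most $-y_k^2/2\le-M^{0.2}/(72\ell^2)$. Hence, for large $M$,

$$F_j(w)\le-M^{0.15}. \tag{14}$$

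**Combining the cases.** The anchors contribute at most $\|\Xi\|^2\le p\ell^2$ to $\Phi$. If any $w_j(Z)$ is inside the barrier, (13) and (14) therefore give $\Phi(Z)<0$.

Otherwise (6) gives $c\|Z\|^2\le LM^{-3}$. The anchors then contribute at most $2M\|\Xi\|\|Z\|=o(1)$. In both cases,

$$\Phi(Z)\le\sum_{j=1}^L(\xi_{j0}^+)^2+o(1).$$

Since $D\le\|z\|^2$ and $\mathbb E(\xi_{j0}^+)^2=1/2$, Lemma 3 and the reverse Fatou lemma give $\limsup_{\lambda\to\infty}d\le L/2+o(1)$. Choose $M$ large, and then $\lambda$ large. □

### B.7 Proofs of Theorem 3.c and Corollary 1

*Proof.* Corollary 1(a) is the inequality $\widehat J\le X_1+\delta^2X_2$ from B.1.

For the rest, use one probe of each type, with pole $2$ and amplitude $s^3$. Then $T=L+K$. Fix $z$, and take $s$ large enough for Lemma 3 to apply.

If $\Phi(Z)\ge0$, then Cauchy–Schwarz gives $|y_t(Z)|\le2\|z\|$ for every probe. Since $|w_j|\le1$, it follows that $|w_j(Z)|\le6\|z\|/s^3$. By (6), $s^2\|Z\|^2\le6L\|z\|/(cs)$, so the contribution of the anchors vanishes as $s\to\infty$. Each probe contributes at most $\xi_t^2$. Therefore

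$$\limsup_{s\to\infty}\ \limsup_{\lambda\to\infty}D\le\sum_{\text{probes}}\xi_t^2.$$

The right side has mean $L$, and the reverse Fatou lemma gives Theorem 3.c.

Equivalently, the iterated limit inferior of $\widehat J$ is at least $\|z\|^2-\sum_{\text{probes}}\xi_t^2$. This variable is chi-square with $Tm-L=Lm+p-L$ degrees of freedom, so Fatou's lemma gives the bound in Corollary 1(b).

If $K\le L/2$, then $L\le2m$. The mean of that variable exceeds $Lm$ by $p-L\ge(K-2)m$. Its standard deviation is $O(m)$, and $q_\alpha=Lm+O(m)$. So the bound tends to one as $K\to\infty$. □
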